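# A short proof that greedy pairs give a 6-approximation for diversity over clustered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity maximization over clustered data asks for disjoint, well-spread subsets of several overlapping clusters, one per cluster and each within a budget. Zhang and Gionis showed that greedily selecting pairs of elements gives a 6-approximation. For even budgets, they obtained the same factor in the presence of a monotone submodular quality function. Their two proofs are different: one builds on the analysis of the single-cluster problem, and the other maps maximum matchings of an optimal solution to the greedy pairs. We derive both theorems by summing one inequality, which compares an arbitrary pair with three prices read off the greedy run. The argument uses no induction, no matching of the optimum, and no earlier result. It also gives the factor 6 for odd budgets with a quality function.

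## 1 Introduction

In the *dispersion problem* one chooses a given number of points of a metric space so that the sum of their pairwise distances is large. Ravi et al. [11] gave a constant-factor greedy algorithm, and Hassin et al. [8] proved that repeatedly taking a furthest pair is a 2-approximation.

The *diversification problem* adds a term for the quality of the chosen points. Gollapudi and Sharma [7] treated modular quality functions, and Borodin et al. [3] treated monotone submodular ones.

Zhang and Gionis [14] carried both problems over to overlapping clusters, which compete for their common elements. They proved two guarantees for their algorithm GreedyPairs: a factor of 6 for dispersion with arbitrary budgets [14, Theorem 2], and the same factor for diversification with even budgets [14, Theorem 5].

In this paper we prove both guarantees by one short argument. We price each selected element at the greedy score of its pair. To bound the score of any pair $\{u,v\}$ of a cluster, we stop the algorithm when it is about to select $u$, or $v$, or the cheapest pair that this cluster ever receives. At that moment $\{u,v\}$ is still available, so its score is at most one of three prices. Summing over *all* pairs within the optimal sets and applying the triangle inequality finishes the proof.

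Our contributions are these.

- We give a self-contained proof of both 6-approximation theorems, for the same algorithm.
- The proof ignores the parity of the budgets. With a quality function and odd budgets it gives the factor 6. The bound in [14], for a different rounding of the budgets, is $6\min\{\frac{b+1}{b-1},2\}$, where $b$ is the smallest odd budget.
- The $12/\alpha$ guarantees for the scalable algorithm of [14] follow in a few more lines.

Section 2 compares the argument with earlier ones, and Section 3 fixes notation. The two theorems are proved in full in Sections 4 and 5. Section 6 treats the scalable algorithm, and Section 7 concludes. The Appendix holds two side remarks that the proofs do not use.

## 2 Related work

The closest work is that of Zhang and Gionis [14], and we know of no other proofs of their theorems. For dispersion, they split each optimal set according to which of its elements other clusters take, and when. They bound one part through the inductive analysis of Hassin et al. [8] and the other by a charging argument. For diversification, they settle one case by a single-cluster lemma. In the remaining case they take a maximum matching in each optimal set, construct an at most three-to-one map from its edges to the greedy pairs, and compare each matching with the dispersion of its set.

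We keep two of their ingredients. One is the comparison of a pair with the first greedy pair that touches it. The other is the triangle-inequality bound of Lemma 1(b), which goes back to Hassin et al. [8]. Our change is to put the cluster's cheapest pair into the same stopping rule. The resulting inequality holds for every pair of the cluster, so the optimum need not be split, matched or mapped.

Bounding an optimum by prices taken from a greedy run is the standard method of dual fitting; see Vazirani [12]. Our three prices correspond to the three resources that a pair consumes: two elements and some budget. Such counting underlies the classical analyses of greedy algorithms by Korte and Hausmann [9], Fisher et al. [6] and Mestre [10]. Replacing a submodular function by its marginal gains along a fixed order, as we do in Section 5, is due to Edmonds [5].

Other work concerns the diversity of a single selected set. Birnbaum and Goldman [2] analyze greedy algorithms with factor-revealing linear programs. Abbassi et al. [1] and Cevallos et al. [4] study local search under matroid constraints, and Zadicario and Milo [13] give fast and private algorithms.

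## 3 Notation and problem definition

We are given a finite set $U$ with a metric $d$, possibly overlapping clusters $C_1,\dots,C_k\subseteq U$, and integer budgets $b_1,\dots,b_k$. Clusters with budget $0$ are discarded. A *solution* consists of pairwise disjoint sets $S_j\subseteq C_j$ with $|S_j|\le b_j$. We write $S$ both for the solution and for the union of its sets.

The problem $k$-MaxSum is to maximize
$$D(S)=\sum_j d(S_j),\qquad\text{where}\quad d(A)=\sum_{(u,v)\in A\times A}d(u,v).$$
As in [14], the last sum runs over *ordered* pairs.

The problem $k$-MaxSum-Q is to maximize
$$D_Q(S)=Q(S)+\lambda D(S),$$
where $\lambda\ge 0$ and $Q:2^U\to\mathbb R_{\ge0}$ is monotone and submodular. We write $Q_X(A)=Q(A\cup X)-Q(A)$ and $Q_u=Q_{\{u\}}$. Monotonicity and submodularity together say that
$$0\le Q_u(B)\le Q_u(A)\qquad\text{for all }A\subseteq B\subseteq U\text{ and }u\in U.\tag{3.1}$$

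For a function $f$ on elements, $f(A)$ denotes $\sum_{u\in A}f(u)$.

## 4 Maximizing dispersion

We first recall the algorithm. An element is *free* if it has not been selected. Cluster $C_j$ is *unsaturated* if $|S_j|<2\lfloor b_j/2\rfloor$. A *candidate* for an unsaturated cluster $C_j$ is a pair of distinct free elements $u,v\in C_j$, and its *score* is
$$(b_j-1)\,d(u,v).\tag{4.1}$$

> **Algorithm 1.** GreedyPairs [14]
>
> 1. Set $S_j\gets\emptyset$ for all $j$.
> 2. While some cluster is unsaturated, select a candidate of maximum score over all unsaturated clusters $C_j$, and add it to the corresponding $S_j$.
> 3. For each odd $b_j$, add any free element of $C_j$ to $S_j$.

Throughout, we consider runs in which these steps can be carried out, so that the output has $|S_j|=b_j$. The algorithm and the proofs of [14] presuppose the same. Appendix A shows that no constant factor holds if a cluster is allowed to run out of elements.

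**Prices.** When step 2 selects a pair, both of its elements receive its score as their *price* $\pi$. All other elements have price $0$. For a cluster with $b_j\ge2$, let $z_j$ be the score of the cheapest pair selected for $S_j$. Let $M_j$ be the sum of $d(x,y)$ over the pairs $\{x,y\}$ selected for $S_j$. At least $b_j-1$ elements of $S_j$ arrive in pairs, so
$$(b_j-1)\,z_j\le\pi(S_j).\tag{4.2}$$

Neither (4.2) nor the next lemma depends on the formula for the score, as long as scores are non-negative.

**Lemma 1.** *Let $b_j\ge2$.*

*(a) Any two distinct elements $u,v\in C_j$ form, in some iteration, a candidate for $C_j$ with score at most $\max\{\pi(u),\pi(v),z_j\}$.*

*(b) $b_jM_j\le d(S_j)$.*

*Proof.* (a) Take the first iteration that selects $u$, or $v$, or the cheapest pair of $S_j$. When it starts, $u$ and $v$ are free, and $C_j$ is unsaturated because it has a pair still to receive. So $\{u,v\}$ is a candidate for $C_j$, and the winning score is $\pi(u)$, $\pi(v)$ or $z_j$.

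(b) Sum $d(x,y)\le d(x,w)+d(y,w)$ over the pairs $\{x,y\}$ selected for $S_j$ and all $b_j$ elements $w\in S_j$. The selected pairs are disjoint, so no ordered pair appears twice on the right. ∎

**Theorem 2.** *GreedyPairs returns a solution $S$ with $D(O)\le 6D(S)$ for every solution $O$.*

*Proof.* Clusters with budget $1$ contribute neither dispersion nor prices, so we let $j$ range over the others. By Lemma 1(a), all distinct $u,v\in O_j$ satisfy
$$(b_j-1)\,d(u,v)\le\pi(u)+\pi(v)+z_j .$$
There are at most $b_j(b_j-1)$ such ordered pairs, and each element lies in at most $2(b_j-1)$ of them. Summing and dividing by $b_j-1$ gives
$$d(O_j)\le 2\pi(O_j)+b_jz_j .$$
The sets $O_j$ are disjoint and prices vanish outside $S$, so $\sum_j\pi(O_j)\le\sum_j\pi(S_j)$. Also $\pi(S_j)=2(b_j-1)M_j$, whence $z_j\le2M_j$ by (4.2). With Lemma 1(b),
$$D(O)\le\sum_j\big(2\pi(S_j)+b_jz_j\big)\le\sum_j 6\,b_jM_j\le 6D(S).\qquad∎$$

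The constant 6 is best possible for this algorithm [14, Remark 3].

## 5 Dispersion with submodular quality function

For $k$-MaxSum-Q we run Algorithm 1 with the score
$$Q_{\{u,v\}}(A)+2\lambda(b_j-1)\,d(u,v),\tag{5.1}$$
where $A$ is the set of all elements selected so far. For even budgets this is exactly the algorithm of [14, Theorem 5]. We define $\pi$, $z_j$ and $M_j$ as before, using the new score. The only new step is to distribute the quality of $O$ among its elements.

**Theorem 3.** *Suppose that all $b_j\ge2$, as is the case for even budgets. Then GreedyPairs with score (5.1) returns a solution $S$ such that every solution $O$ satisfies*
$$D_Q(O)\le 5Q(S)+6\lambda D(S)\le 6D_Q(S).$$

*Proof.* List the elements of $O$ as $o_1,o_2,\dots$ and put $q(o_i)=Q_{o_i}(S\cup\{o_1,\dots,o_{i-1}\})$. These gains telescope, so
$$Q(O)\le Q(S\cup O)=Q(S)+q(O).$$
If $A\subseteq S$ and $u$ precedes $v$ in the list, then (3.1) gives
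$$q(u)+q(v)\le Q_u(A)+Q_v(A\cup\{u\})=Q_{\{u,v\}}(A).$$
Hence, by Lemma 1(a), all distinct $u,v\in O_j$ satisfy
$$q(u)+q(v)+2\lambda(b_j-1)\,d(u,v)\le\pi(u)+\pi(v)+z_j .$$
Let $m=|O_j|\le b_j$. If $m\ge2$, we sum over the $\binom m2$ unordered pairs and divide by $m-1$ to get
$$q(O_j)+\lambda\,d(O_j)\le\pi(O_j)+\tfrac12b_jz_j .\tag{5.2}$$
This is trivial for $O_j=\emptyset$. It also holds for $O_j=\{u\}$: Lemma 1(a), applied to $u$ and an element $v\ne u$ of the cheapest pair of $S_j$, gives $q(u)\le\max\{\pi(u),z_j\}$.

Let $G_j$ be the sum of the quality terms in the scores of the pairs selected for $S_j$. Over the whole run these terms telescope, so $\sum_jG_j\le Q(S)$. By the definition of the prices, and then by (4.2) and $b_j\le 2(b_j-1)$,
$$\pi(S_j)=2G_j+4\lambda(b_j-1)M_j,\qquad \tfrac12b_jz_j\le 2G_j+2\lambda b_jM_j .$$
Now sum (5.2) over $j$, and use $\pi(O)\le\pi(S)$ and Lemma 1(b):
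$$D_Q(O)\le Q(S)+\sum_j\big(4G_j+6\lambda b_jM_j\big)\le 5Q(S)+6\lambda D(S).\qquad∎$$

**Remark 4.** Theorem 3 holds for all budgets if, in step 3, each cluster with $b_j=1$ takes a free element of largest marginal gain. Call that gain $G_j$. If $O_j=\{u\}$, then $q(u)\le G_j$, because either $u\in S$ and $q(u)=0$, or $u$ was free at the time. This bound replaces (5.2) for such clusters, and $\sum_jG_j\le Q(S)$ remains true.

## 6 Scalable algorithms

The greedy choice was used only in Lemma 1(a). Suppose that each iteration selects a candidate whose score is at least $1/\beta$ times the maximum, for some $\beta\ge1$. Then the bound in Lemma 1(a) is multiplied by $\beta$, and both proofs give the factor $6\beta$.

The algorithm $\text{GreedyPairs}_\alpha$ of [14], where $0<\alpha\le1$, is of this kind. In each unsaturated cluster it fixes a free element $x$. It then finds a candidate containing $x$ whose score is at least $\alpha$ times the best among those containing $x$. Finally, it selects the best of these pairs over the clusters.

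Either score $\phi$ satisfies $\phi(u,v)\le\phi(x,u)+\phi(x,v)$ for distinct free elements $x,u,v$ of a cluster. For the distance term this is the triangle inequality. For the quality term it follows from
$$Q_{\{u,v\}}(A)\le Q_u(A)+Q_v(A)\le Q_{\{x,u\}}(A)+Q_{\{x,v\}}(A).$$
So some candidate containing $x$ has at least half the best score of its cluster, and we may take $\beta=2/\alpha$. This recovers Theorems 8 and 10 of [14].

**Corollary 5.** *In the settings of Theorems 2 and 3, $\text{GreedyPairs}_\alpha$ has approximation factor at most $12/\alpha$.*

## 7 Conclusion

Both guarantees for GreedyPairs come from one fact: a pair stays available until the algorithm takes one of its two elements or fills its cluster. These three causes cost a factor of 3, and the triangle inequality costs a factor of 2. A natural next question is how to modify the algorithm for instances on which clusters run out of elements.

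## Appendix A. Clusters that run out of elements

Algorithm 1 is undefined when it needs a candidate and none exists. If it simply stops there, its ratio is unbounded, even when some solution fills every budget.

Let $N\ge4$ be even, and let $U$ be the disjoint union of $\{x\}$, $Y$ and $Z$, with $|Y|=N-1$ and $|Z|=N+2$. Put $x$ at distance $1$ from every other point. Distinct points of $Y$ are at distance $2\varepsilon$, and all remaining pairs are at distance $\varepsilon$. For small $\varepsilon>0$ this is a metric. Take $C_1=\{x\}\cup Y$ with $b_1=N$, and $C_2=Y\cup Z$ with $b_2=N+2$.

The algorithm first gives $x$ and one point of $Y$ to $S_1$. Since $b_2>b_1$, it then gives the rest of $Y$ to $S_2$, and $S_1$ cannot grow. Thus $D(S)\to2$ as $\varepsilon\to0$. The solution $(C_1,Z)$ fills both budgets and has value at least $2(N-1)$.

## Appendix B. A general partition matroid constraint

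Zhang and Gionis also allow a partition of $U$, with at most one element chosen from each part. A candidate must then meet two different parts, and selecting an element removes its whole part.

To adapt the proofs, give every element of a part the price of the element selected from it, or $0$ if there is none. Then $\pi(O)\le\pi(S)$ still holds, because $O$ meets each part at most once. Lemma 1(a) holds for $u$ and $v$ in different parts, by taking the first iteration that removes $u$, removes $v$, or selects the cheapest pair of $S_j$. In the case $O_j=\{u\}$ of Theorem 3, choose $v$ in the cheapest pair and outside the part of $u$. The proofs of Theorems 2 and 3 are otherwise unchanged.
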